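# The Optimal Revenue of Robust Dynamic Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Linking repeated auctions through the bid history can multiply revenue by an unbounded factor, provided the seller knows the value distributions exactly. We determine how much of this gain remains when he knows them only up to a relative error $\varepsilon$. For every single-buyer instance and every $\varepsilon$, we give an explicit formula that equals, up to universal constants, the best revenue that an incentive-compatible and ex-post individually rational dynamic mechanism can guarantee. A bank account mechanism attains it with no additive loss. This mechanism needs one number about the future, which a patient buyer can be induced to report. The largest advantage of robust dynamic auctions over static ones in $T$ stages turns out to be $\Theta(\varepsilon^{-1}\log(2+\varepsilon\log T))$, for any number of buyers. Hence the unbounded separation disappears under every positive error, and no robust mechanism can guarantee a constant fraction of the exact-prior optimum.

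## 1 Introduction

The case for dynamic auctions rests on a striking fact. With one buyer and two independent items, a dynamic mechanism can earn arbitrarily more than two optimal static auctions, while never leaving the buyer with negative utility [Papadimitriou et al., 2016]. The buyer pays her bid on the first day and receives a lottery for the second item that is worth exactly what she paid. She is then indifferent among all bids, so any error in the seller's estimate of the second distribution sends her to the lowest or the highest bid.

Two lines of work grew out of this example. The first keeps the prior exact and designs optimal or simple mechanisms, including *non-clairvoyant* ones that ignore future distributions [Ashlagi et al., 2016, Mirrokni et al., 2016, 2020]. The second allows estimation error. Deng et al. [2019] obtain one third of the exact-prior optimum minus $O(\Delta^{1/3}T)$ from an impatient buyer, where $\Delta$ is the error as a fraction of the value range. Deng et al. [2020] obtain low regret against the full optimum. These losses are additive and scale with the value range, which in the example above is far larger than the revenue. They leave open whether the advantage of dynamic mechanisms survives estimation error.

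We answer this question by finding the revenue of the best robust mechanism. Suppose values are known up to a factor $1+\varepsilon$.

- **A formula for every instance** (Theorem 4.1). The optimal robust revenue is within constant factors of an explicit quantity $\Gamma_\varepsilon$. The upper bound covers arbitrary protocols, and holds even if the only unknown is one scale factor common to all stages.
- **A simple mechanism** (Theorems 3.1 and 3.2). A bank account mechanism earns $\Omega(\Gamma_\varepsilon)$ for every discount factor. It has a non-clairvoyant version with the same order of revenue against a patient buyer.
- **The tight gap** (Theorems 5.1 and 5.2). The worst-case ratio of robust dynamic revenue to static revenue is $\Theta(\varepsilon^{-1}\log(2+\varepsilon\log T))$, for any number of buyers.

With two stages, the gain thus falls from unbounded to $\Theta(1/\varepsilon)$. Long horizons help little: for fixed $\varepsilon$, there are i.i.d. instances on which it falls from $\Theta(\log T)$ to $\Theta(\log\log T)$.

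### Related Work

Bank account mechanisms, the use of free items to finance later fees, and the payment bound in Lemma 4.2(b) are due to Mirrokni et al. [2016, 2020]. From Deng et al. [2019] we take the idea of adding a random posted price to make misreports costly. We choose the price distribution and the deposits jointly, and show that no mechanism does better by more than a constant factor.

The closest negative result is by Chawla et al. [2018], who show that two-stage revenue extraction requires precise knowledge of the buyer's attitude to risk. Our buyer is known to be risk neutral. Krähmer and Strausz [2015] show that ex-post participation constraints can remove the benefit of sequential screening for a single good. Agrawal et al. [2018] study robustness to buyer behavior under a known prior. Braverman et al. [2021] study adversarial values when limited liability also restricts the buyer's deviations, whereas our buyer may deviate freely.

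For static mechanisms, misspecification is treated by Madarász and Prat [2017] and Brustle et al. [2020]. Lemma 4.1 runs in reverse the price-discounting argument attributed to Nisan (see Balcan et al. [2005]). Splitting values into a core and a tail follows Li and Yao [2013] and Babaioff et al. [2014].

## 2 Preliminaries

A seller (he) offers one item in each of $T\ge2$ stages to a buyer (she) with quasi-linear utility. At stage $t$ she learns her value $v_t\in[0,a_t]$, drawn independently from $F_t$. We write $v_{(1,t)}=(v_1,\dots,v_t)$, and $\log$ has base 2.

**Estimation Error.** The seller has only public forecasts $\hat F_t$, supported in $[0,a_t/2]$, with means $\mu_t>0$. Let $\hat v_t\sim\hat F_t$ and fix $\varepsilon\in(0,1]$. The sequence $F=F_{(1,T)}$ is *$\varepsilon$-close* if there are couplings, independent across stages, with
$$\hat v_t\le v_t\le(1+\varepsilon)\hat v_t .$$
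Two-sided relative errors reduce to this case by scaling the forecast down. Since $|v_t-\hat v_t|\le\varepsilon a_t$, our upper bounds also apply when errors are measured as in Deng et al. [2019]. As in their model, the buyer knows $F$ and the forecasts in advance. We make no density assumption.

**Robust Dynamic Mechanism.** A *contract* maps bids $b_{(1,t)}$ to an allocation $x_t\in[0,1]$ and a payment $p_t\in\mathbb R$ by bounded measurable rules. An *$\varepsilon$-robust mechanism* is a menu with one contract for each $\varepsilon$-close $F$, satisfying three conditions.

- *(DIC)* In the contract for $F$, after every history and for every current value, a truthful bid maximizes current utility plus expected truthful future utility under $F$.
- *(Ex-post IR)* In every contract, truthful bidding gives $\sum_t(v_tx_t-p_t)\ge0$ for every value sequence.
- *(Selection)* A buyer with distributions $F$ cannot gain in expectation by choosing another contract and bidding in any way.

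This form is without loss of generality. Take any randomized protocol with arbitrary messages in which each $F$ has a strategy that is sequentially optimal and ex-post IR. Let the contract for $F$ be the expected outcome of running that strategy on the bids. Every deviation in the menu can be carried out in the protocol, so all three conditions hold.

The buyer is patient in this definition, as she is in the separation of Papadimitriou et al. [2016]. Our main mechanism also handles any discount factor $\gamma\in[0,1]$.

**Participation Constraints.** Ex-post IR here protects the strategy that the buyer actually plays. Deng et al. [2019] impose it on truthful bids, which their buyer need not submit. That weaker condition would permit an up-front sale. If $a_1$ is large, the seller can offer all the items for $\sum_{t>1}\mu_t$ to anyone whose first bid reaches this amount, and every patient buyer is willing to overbid to accept.

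**Benchmarks.** Let $\mathsf{Rob}_\varepsilon$ be the supremum, over $\varepsilon$-robust mechanisms, of the worst expected revenue over $\varepsilon$-close $F$. Let $\mathsf{OPT}\ge\mathsf{Rob}_\varepsilon$ be the optimal revenue of a DIC and ex-post IR contract when $F=\hat F$ is known. Put
$$\rho_t(z)=z\Pr[\hat v_t\ge z],\qquad r_t=\max_z\rho_t(z),\qquad R_t=\sum_{j\le t}r_j,\qquad M_t=\sum_{j>t}\mu_j .$$
The optimal static revenue is $\mathsf{Static}=R_T$ [Myerson, 1981]. Throughout, $K=\lceil1/\varepsilon\rceil\le2/\varepsilon$ and $m=16\,\mathsf{Static}$. Note that $\sum_t\Pr[\hat v_t>m]\le1/16$.

## 3 Robust Bank Account Mechanism

### 3.1 The Benchmark

Suppose an account receives a deposit $d_t$ at the end of stage $t$, and at most $e_t$ may be spent from it during stage $t$. Greedy spending collects (Lemma A.2)
$$S(d;e)=\min_{1\le k\le T}\Big(\sum_{t<k}d_t+\sum_{t>k}e_t\Big).$$
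Write $S(d)=S(d;\mu)$. With an exact prior, the buyer can be made to deposit her whole value. Under error she must be given strict incentives to deposit, and the benchmark measures how much these incentives can secure.

A *level* is an integer power of two. Let $\lfloor v\rfloor_2$ be the largest level that is at most $v$, with $\lfloor0\rfloor_2=0$.

**The core.** Let $C_t$ be the set of levels in $[r_t,R_t]$. Let $w_t=\lfloor\hat v_t\rfloor_2$ if this lies in $C_t$, and $w_t=0$ otherwise. Define
$$\kappa_t=\max_{\pi}\ \mathbb E\,g_\pi(w_t),\qquad g_\pi(w)=\min_{\psi\in C_t\cup\{0\}}\Big(\psi+\frac w\varepsilon\,\pi\big((\psi,w]\big)\Big),$$
where $\pi$ ranges over distributions on $C_t$. Let $\pi_t$ be a maximizer. If $C_t$ is empty, set $\kappa_t=0$. This is the value of a finite zero-sum game in which the seller picks a price level and the buyer understates $w$ as $\psi$.

**The tail.** Among the levels in $(R_t,M_t]$, let $Z_t$ consist of the $K$ with the largest $\rho_t(z)$, or all of them if there are fewer. Ties favor lower levels.

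**Definition 3.1.** *Let $\mathsf{Core}=S(\kappa_{(1,T)})$, $\mathsf{Tail}=\sum_t\sum_{z\in Z_t}\rho_t(z)$, and*
$$\Gamma_\varepsilon=\mathsf{Static}+\mathsf{Core}+\mathsf{Tail}.$$

### 3.2 The Mechanism

An *account* specifies for each stage a finitely supported random price, a cap $e_t\in[0,\mu_t]$, and a deposit rule $d_t(b)\in[0,b/2]$. A bid $b$ *accepts* the prices that are at most $b$. The deposit is nondecreasing in $b$ and depends only on the set of accepted prices.

Start from $\mathrm{bal}_1=0$, let $\mathrm{sp}_t=\min(\mathrm{bal}_t,e_t)$, and mix the following three rules with equal weights:

1. Give the item for free.
2. Sell it at the random price if the bid accepts that price.
3. Regardless of the bid, allocate it with probability $\mathrm{sp}_t/\mu_t$ and charge $(1+\varepsilon)\mathrm{sp}_t$.

Thus $x_t$ and $p_t$ are averages over the three rules and the price. Then set $\mathrm{bal}_{t+1}=\mathrm{bal}_t-\mathrm{sp}_t+d_t(b_t)$.

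**Mechanism 1.** *Before stage 1, publicly choose one of the following uniformly at random.*

**Static Pricing.** *At each stage, post half of the monopoly price of $\hat F_t$.*

**Core Account.** *The price is $z/2$ with $z\sim\pi_t$ (no offer if $C_t$ is empty). The deposit is half of the largest accepted price, or $0$ if none is accepted. The cap $e_t$ is the amount that greedy spending would use at stage $t$ with deposits $\kappa_j/4$ and caps $\mu_j$.*

**Tail Account.** *The price is that of one of $K$ equally likely slots. Each $z\in Z_t$ has a slot with price $z/2$ and deposit $z/8$. The remaining slots have price $R_t/2$ and deposit $0$. The buyer deposits the total over all accepted slots, and $e_t=\mu_t$.*

**Theorem 3.1.** *For every $\varepsilon$-close $F$ and every $\gamma\in[0,1]$, the buyer has a sequentially optimal strategy in Mechanism 1. Under every such strategy her cumulative utility is never negative, and the expected revenue is at least $\Gamma_\varepsilon/144$.*

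### 3.3 Analysis

The third rule is slightly overpriced for every $\varepsilon$-close buyer. She therefore weakly dislikes deposits and has no reason to overbid. Let $\ell_t\ge0$ be the utility she gives up in the second rule, averaged over the price, relative to a truthful bid.

**Lemma 3.1.** *In any account, a sequentially optimal strategy exists. Every such strategy accepts no price above the value, keeps cumulative utility nonnegative, and satisfies $\mathbb E\sum_t\ell_t\le\varepsilon\sum_te_t$. The revenue is at least $\frac13\mathbb E\,S(d;e)$.*

It remains to control underbidding. In the core account the buyer may shade often. However, the caps limit what she can save, and emptying the account would cost her more than that.

**Lemma 3.2.** *The core account earns at least $\mathsf{Core}/24-\mathsf{Static}/3$.*

In the tail account, each slot is attractive enough to justify its own deposit.

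**Lemma 3.3.** *Run the tail account with arbitrary sets $Z_t$ of at most $K$ levels. Then $d_t\ge\frac18\sum_{z\in Z_t}z\mathbf 1\{\hat v_t\ge z\}$. If all levels in each $Z_t$ exceed $R_t$, the revenue is at least*
$$\frac1{26}\Big(\sum_t\sum_{z\in Z_t,\ z\le2M_t}\rho_t(z)-7\,\mathsf{Static}\Big).$$

Static pricing is ex-post IR and earns at least $\mathsf{Static}/2$. The core account has nonnegative revenue, so we may use half of the bound in Lemma 3.2. Mechanism 1 therefore earns at least
$$\frac13\Big[\Big(\frac12-\frac16-\frac7{26}\Big)\mathsf{Static}+\frac{\mathsf{Core}}{48}+\frac{\mathsf{Tail}}{26}\Big]\ge\frac{\Gamma_\varepsilon}{144},$$
which proves Theorem 3.1.

### 3.4 Non-clairvoyance

Mechanism 1 uses the future only to choose $Z_t$, and for this it needs only the total $M_0$.

**Theorem 3.2.** *There are $\varepsilon$-robust protocols whose stage-$t$ rules use only $\hat F_{(1,t)}$ and the buyer's messages, with the following revenue.*

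*(a) $\Omega(\Gamma_\varepsilon)$, when the buyer is patient and sends one number before stage 1.*

*(b) $\Omega(\Gamma_\varepsilon/\log(2/\varepsilon))$, using bids only, for every $\gamma\in[0,1]$.*

*In both, a buyer who never overbids has nonnegative cumulative utility, whichever forecasts arrive.*

In particular, (a) does not rely on fining the buyer for a wrong prediction. We do not know whether the logarithm in (b) is necessary.

## 4 Upper Bound for All Robust Mechanisms

Fix an $\varepsilon$-robust mechanism. For $s\in[1-\varepsilon/2,1]$, let *type $s$* be the buyer with values $\hat v_t/s$. Her distributions are $\varepsilon$-close, and we use no other types.

### 4.1 Payments under Nearly Optimal Plans

A *plan* $\sigma$ consists of a contract and a possibly randomized rule that maps $\hat v_{(1,t)}$ to the bid at stage $t$. Every type can follow every plan. Let
$$\mathsf{Val}(\sigma)=\mathbb E\sum_t\hat v_tx_t,\qquad \mathsf{Pay}(\sigma)=\mathbb E\sum_tp_t .$$
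By Selection, the truthful plan $\sigma_s$ of type $s$ maximizes $\mathsf{Val}-s\,\mathsf{Pay}$. Let $\mathsf{loss}_s(\sigma)$ be the amount by which $\sigma$ falls short of this maximum, and let $\mathsf{Rev}(s)=\mathsf{Pay}(\sigma_s)$.

Robustness means that a cheap misreport cannot change the payment by much.

**Lemma 4.1.** *If $s\pm\delta$ are types and $\delta>0$, then every plan $\sigma$ satisfies*
$$\mathsf{Rev}(s+\delta)-\mathsf{loss}_s(\sigma)/\delta\ \le\ \mathsf{Pay}(\sigma)\ \le\ \mathsf{Rev}(s-\delta)+\mathsf{loss}_s(\sigma)/\delta .$$

In the contract of type $s$, a *report* $b$ means the bid $b/s$. For nondecreasing $x:[0,\infty)\to[0,1]$, define
$$D_x(v,b)=\int_b^v\big(x(y)-x(b)\big)\,dy,\qquad P_x(b)=\int_0^b\big(x(b)-x(y)\big)\,dy .$$

**Lemma 4.2.** *In the contract of type $s$, the allocation is nondecreasing in the current report. Write $D_t,P_t$ for $D_x,P_x$ with $x=x_t(b_{(1,t-1)},\cdot)$.*

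*(a) Every plan that uses this contract has $\mathsf{loss}_s=\mathbb E\sum_tD_t(\hat v_t,b_t)$.*

*(b) Every report sequence $b$ satisfies $s\sum_tp_t\le\sum_tP_t(b_t)+S(b)$.*

### 4.2 The Buyer's Misreports

We combine two misreports. A buyer whose values are slightly lower than her contract assumes can shade moderate values. A buyer whose values are slightly higher can claim rare large values too often.

A *shading rule* draws a report $b_t\in[0,\hat v_t]$ from $\hat v_t$ and fresh randomness, with $b_t=\hat v_t$ whenever $\hat v_t>m$. Let $\mathbf P$ be the resulting product law of reports. Fix sets $B_t\subseteq(m,\infty)$, and let $A$ be the event that $b_t\in B_t$ for some $t$. Put
$$\Lambda=\sum_t\sup_x\mathbb E\,D_x(\hat v_t,b_t),\qquad \nu=\sum_t\sup_y\,y\Pr[\hat v_t\ge y,\ \hat v_t\in B_t].$$

Payments may be very negative on some histories, so it is not enough to make $A$ more likely. The next lemma multiplies the probability of every history in $A$ by the same factor, and raises the probability of no other history.

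**Lemma 4.3.** *In the contract of any type $s$, there is a plan $\sigma'$ with $\mathsf{loss}_s(\sigma')\le\Lambda+4\nu$ whose report law $\mathbf Q$ satisfies $\mathbf Q=4\mathbf P$ on $A$ and $\mathbf Q\le\mathbf P$ on $A^c$.*

Together with Lemma 4.1, this bounds the revenue from one type by a quarter of the revenue from a type with slightly higher values, plus controlled terms. Iterating along a convergent sequence of types gives the following bound.

**Lemma 4.4.** $\mathsf{Rev}(1)\le3\,\mathsf{Static}+3\,\mathbb E_{\mathbf P}[S(b)\mathbf 1_{A^c}]+16(2\Lambda+\nu)/\varepsilon$.

### 4.3 The Final Bound

We shade according to the buyer's optimal strategy in the game that defines $\kappa_t$, and let $B_t$ collect the tail levels left out of $Z_t$.

**Lemma 4.5.** *There are a shading rule and sets $B_t$ with $\Lambda\le4\varepsilon\,\mathsf{Core}$, $\nu\le2\varepsilon\,\mathsf{Tail}$, and*
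$$\mathbb E_{\mathbf P}[S(b)\mathbf 1_{A^c}]\le8\,\mathsf{Static}+2\,\mathsf{Core}+2\,\mathsf{Tail}.$$

Lemmas 4.4 and 4.5 give $\mathsf{Rev}(1)\le27\,\mathsf{Static}+134\,\mathsf{Core}+38\,\mathsf{Tail}$. With Theorem 3.1 at $\gamma=1$, we obtain our main result. We have not optimized its constants.

**Theorem 4.1.** *For all forecasts and all $\varepsilon\in(0,1]$,*
$$\Gamma_\varepsilon/144\ \le\ \mathsf{Rob}_\varepsilon\ \le\ 134\,\Gamma_\varepsilon .$$
*The upper bound applies to the revenue of every $\varepsilon$-robust mechanism even when the forecast is correct.*

## 5 The Gap between Dynamic and Static Mechanisms

Let $G(\varepsilon,T)=\varepsilon^{-1}\log(2+\varepsilon\log T)$.

**Theorem 5.1.** *For all $T\ge2$ and $\varepsilon\in(0,1]$, the supremum of $\mathsf{Rob}_\varepsilon/\mathsf{Static}$ over $T$-stage instances is $\Theta(G(\varepsilon,T))$. For every fixed $\varepsilon$, the infimum of $\mathsf{Rob}_\varepsilon/\mathsf{OPT}$ over two-stage instances is $0$.*

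Competition does not restore the separation. Consider several buyers with independent values, and let $\mathsf{Static}$ be the revenue of repeated optimal auctions. Call a mechanism $\varepsilon$-robust if each buyer faces an $\varepsilon$-robust menu when the others have their forecast distributions and are truthful, averaging over their values.

**Theorem 5.2.** *For any number of buyers, every $\varepsilon$-robust mechanism earns $O(G(\varepsilon,T))\cdot\mathsf{Static}$ when the forecasts are correct.*

Nor does the collapse come from insisting on IR for very unlikely values.

**Proposition 5.1.** *For one buyer, replace ex-post IR by the requirement that the negative part of her realized utility have expectation at most $\zeta$ under each $\varepsilon$-close $F$. Then the revenue under the forecast is $O\big((1/\varepsilon+\log T)\,\mathsf{Static}+\zeta\big)$.*

A constant fraction of the exact-prior optimum is attainable when the error is small relative to the number of value scales.

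**Proposition 5.2.** *If each $\lfloor\hat v_t\rfloor_2$ takes at most $K$ positive values, then a non-clairvoyant $\varepsilon$-robust mechanism that uses only bids earns $\Omega(\mathsf{OPT})$, for every $\gamma\in[0,1]$.*

# Appendix

## A Helper Lemmas

**Lemma A.1.** *The following hold.*

*(i) $\sum_tr_t\ln(R_T/R_t)\le R_T$, and $\sum_{t\le k}r_t/\sqrt{R_t}\le2\sqrt{R_k}$ for every $k$.*

*(ii) $\sum_tr_t\log(R_T/r_t)\le R_T\log T$.*

*(iii) $\mathbb E[\hat v_t\mathbf 1\{y<\hat v_t\le m\}]\le r_t(1+\ln(m/y))$ for $0<y\le m$.*

*Proof.* In (i), the sums are lower Riemann sums of the decreasing functions $\ln(R_T/y)$ and $y^{-1/2}$. Part (ii) is the entropy bound for the distribution $(r_t/R_T)_t$. In (iii), the expectation is at most $y\Pr[\hat v_t>y]+\int_y^m\Pr[\hat v_t>z]\,dz$, and $\Pr[\hat v_t>z]\le r_t/z$. □

**Lemma A.2.** *Greedy spending collects $S(d;e)$. For every $k$, we have $S(d)\le M_k+\sum_{t<k}\min(d_t,M_t)$.*

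*Proof.* Cumulative spending satisfies $X_1=0$ and $X_t=\min(X_{t-1}+e_t,\sum_{j<t}d_j)$. Unrolling gives the first claim. For the second, use the term of the minimum indexed by the first $t<k$ with $d_t>M_t$, or by $k$ if there is no such $t$. □

**Lemma A.3.** *Let $x:[0,\infty)\to[0,1]$ be nondecreasing. Then $P_x$ is nonnegative and nondecreasing, and $\mathbb E\,P_x(Y)\le\sup_yy\Pr[Y\ge y]$ for every bounded $Y\ge0$. Also $D_x\ge0$. If $b\ge v$ then $D_x(v,b)\le P_x(b)$, and if $b\le v$ then $D_x(v,b)\le v\,(x(v)-x(b))$.*

*Proof.* $P_x$ is the payment rule of the truthful static mechanism with allocation $x$, which earns at most the best posted price [Myerson, 1981]. The other claims follow from the definitions and monotonicity. □

## B Omitted Proofs in Section 3

### B.1 Proof of Lemma 3.1

The amount $\mathrm{sp}_t$ is fixed before $v_t$ is drawn. The third rule therefore gives expected utility $-\eta_t\mathrm{sp}_t$, where $\eta_t=1+\varepsilon-\mathbb E[v_t]/\mu_t\in[0,\varepsilon]$. Up to the factor $1/3$ and terms that she cannot affect, the buyer minimizes the expected discounted sum of $\ell_t+\eta_t\mathrm{sp}_t$. Her optimal cost satisfies $J_{T+1}=0$ and
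$$J_t(\mathrm{bal})=\eta_t\min(\mathrm{bal},e_t)+\mathbb E\min_b\Big[\ell_t(v_t,b)+\gamma J_{t+1}\big((\mathrm{bal}-e_t)^++d_t(b)\big)\Big].$$
Bids have finitely many distinct effects, so the minimum is attained.

An increase in $\mathrm{bal}$ splits between $\min(\mathrm{bal},e_t)$ and $(\mathrm{bal}-e_t)^+$. Backward induction then shows that
$$J_t\text{ is nondecreasing and }\varepsilon\text{-Lipschitz.}\tag{1}$$

Accepting a price above $v_t$ makes $\ell_t$ positive and gives a deposit at least as large as the truthful one. By (1), it is strictly worse than a truthful bid. Hence the second rule gives nonnegative utility, and $d_t\le v_t/2$. Through stage $t$, the third rule charges at most $2\sum_{j<t}d_j\le\sum_{j<t}v_j$, which the first rule covers.

Truthful bidding shows that $J_t\le\varepsilon\sum_{j\ge t}\gamma^{j-t}e_j$. Under optimal play, for every $t$,
$$\sum_{j\ge t}\gamma^{j-t}\,\mathbb E\,\ell_j\le\varepsilon\sum_{j\ge t}\gamma^{j-t}e_j .$$
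Add these inequalities with weight $1$ for $t=1$ and weight $1-\gamma$ for $t>1$. Each index $j$ receives total weight $1$, so $\mathbb E\sum_j\ell_j\le\varepsilon\sum_je_j$. The revenue bound follows from the third rule and Lemma A.2. □

### B.2 Proof of Lemma 3.2

Let $\psi$ be the largest level in the support of $\pi_t$ whose price is accepted, or $0$ if there is none. Then $d_t=\psi/4$. Each supported level $z\in(\psi,w_t]$ is rejected although $v_t-z/2\ge w_t/2$. Hence $\ell_t\ge\frac{w_t}2\pi_t((\psi,w_t])$. With $g_t=g_{\pi_t}(w_t)$, this gives
$$d_t\ge g_t/4-\ell_t/(2\varepsilon).$$

Let $E=\sum_te_t=S(\kappa/4)\ge\mathsf{Core}/4$. By construction, $\sum_{t\le k}e_t\le\sum_{t<k}\kappa_t/4$ for every $k$. Therefore
$$S(d;e)\ge E+\min_k\sum_{t<k}\Big(d_t-\frac{\kappa_t}4\Big)\ge E-\frac14\max_k\Big|\sum_{t<k}(g_t-\kappa_t)\Big|-\frac1{2\varepsilon}\sum_t\ell_t .$$

The $g_t$ are independent, have means $\kappa_t$, and satisfy $0\le g_t\le w_t$. Moreover $\mathbb E\,w_t^2\le r_t\sum_{z\in C_t}z\le2r_tR_t$. By Doob's $L^2$ inequality, the maximum has expectation at most $2\sqrt2\,\mathsf{Static}$. Lemma 3.1 now gives $\mathbb E\,S(d;e)\ge E/2-\mathsf{Static}$, and the revenue is at least a third of this. □

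### B.3 Proof of Lemma 3.3

The deposit rule is valid because $\sum_{z\le2b}z/8\le b/2$.

Accepting a slot with price $p\le v_t/2$ lowers $\ell_t$ by at least $p/K\ge\varepsilon p/2$. Its deposit is at most $p/4$, which by (1) costs at most $\varepsilon p/4$. An optimal bid therefore accepts every such slot. Since $v_t\ge\hat v_t$, the first claim follows.

Let $Y_t=\frac18\sum z\mathbf 1\{\hat v_t\ge z\}$, where the sum runs over $z\in Z_t\cap(m,2M_t]$. Then $Y_t\le\min(d_t,M_t)$. Every term of the minimum defining $S(d)$ contains either $d_t$ or all of $M_t$, so $S(d)\ge\max_tY_t$.

The $Y_t$ are independent and $\sum_t\Pr[Y_t>0]\le1/16$. Hence $\mathbb E\max_tY_t\ge\frac{15}{16}\sum_t\mathbb E\,Y_t$.

The interval $(R_t,m]$ contains at most $5+\log(R_T/R_t)$ levels. By Lemma A.1(i), these levels contribute at most $7\,\mathsf{Static}$ to the sum in the statement. Since $\frac13\cdot\frac{15}{16}\cdot\frac18\ge\frac1{26}$, Lemma 3.1 completes the proof. □

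### B.4 Proof of Theorem 3.2

Static pricing and the core account are already non-clairvoyant, so only the tail account changes. The participation argument in B.1 uses only the absence of overbidding, and it applies to both constructions below.

*(a)* The buyer names $N\ge0$. The seller then publicly draws $u=2^U$ with $U$ uniform on $[0,1]$. Put $N_t=N-\sum_{j\le t}\mu_j$.

- With weight $1/8$, run the tail account, using $uN_t$ in place of $M_t$ in the definition of $Z_t$.
- With weight $7/8$, give item $t$ for free with probability $\min(1,N_{t-1}^+/\mu_t)$.

As a function of $N$, the expected value of the free part has slope at least $7/8$ on $[0,M_0]$ and is constant afterwards. Let $V(N)$ be the buyer's optimal expected utility from the tail account at full weight. We claim that
$$0\le V(N)-V(N')\le6(N'-N)\qquad\text{for }N<N'.\tag{2}$$
Since $6/8<7/8$, this makes $N=M_0$ optimal. For that choice $M_t\le uN_t\le2M_t$, so Lemma 3.3 gives revenue at least $(\mathsf{Tail}-7\,\mathsf{Static})/208$. Part (a) then follows as in Section 3.3.

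To prove (2), fix $u$ and increase $N$. Stage $t$ changes only when $uN_t$ reaches a level $z>R_t$. At that point at most one slot changes: its price rises to $z/2$ and its deposit rises to $z/8$.

Slots with higher prices have higher deposits. By (1), the buyer would gain nothing from being allowed to accept arbitrary subsets of slots, so we may allow this. The change cannot help her, since she could have used the old slot in place of the new one.

Conversely, suppose she accepted the old slot, so that $v_t\ge R_t/2$. Let her accept the new slot exactly when $v_t\ge z$. Before the factor $1/3$, her loss is at most $(v_t-R_t/2)/K$ if $v_t<z$. If $v_t\ge z$, it is at most $(z-R_t)/(2K)+\varepsilon z/8\le z-R_t/2$. Since $\Pr[v_t>y]\le2r_t/y$, her expected loss at any balance is at most
$$\tfrac13\,\mathbb E\big(\min(v_t,z)-R_t/2\big)^+\le\tfrac23\,r_t\ln(2z/R_t).$$

This change occurs at $N_t=z/u$, a point with density $1/(y\ln2)$ on $[z/2,z]$. These intervals tile $(0,\infty)$. Write $n_t=n-\sum_{j\le t}\mu_j$. Summing over levels and stages and averaging over $u$,
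$$V(N)-V(N')\le\frac2{3\ln2}\int_N^{N'}\sum_{t:\,2n_t>R_t}\frac{r_t\ln(4n_t/R_t)}{n_t}\,dn .$$
Let $k$ be the last index in the sum. Then $n_t>R_k/2$ for all $t\le k$. Using $\ln y\le\sqrt y$ and Lemma A.1(i), the sum is at most $\sum_{t\le k}2r_t/\sqrt{n_tR_t}\le4\sqrt2$. This proves (2).

*(b)* Let $J=\lceil\log K\rceil$. For $0\le j\le J$, say that a level $z>R_t$ has class $j$ if $\rho_t(z)/r_t\in(2^{-j-1},2^{-j}]$. Let $Z_t^j$ consist of the $K$ lowest levels of class $j$, or all of them if there are fewer. Publicly draw $j$ uniformly and run the tail account with the sets $Z_t^j$.

Levels of $Z_t$ that have no class contribute at most $r_t$ to $\mathsf{Tail}$. If $Z_t$ has $i$ levels of class $j$, then $Z_t^j$ has at least $i$ levels that are at most $M_t$. Within a class, the values of $\rho_t$ differ by a factor of at most two. By Lemma 3.3, the revenue is at least
$$\frac1{26}\Big(\frac{\mathsf{Tail}-\mathsf{Static}}{2(J+1)}-7\,\mathsf{Static}\Big).$$
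Combining this with the other two branches proves (b). □

## C Omitted Proofs in Section 4

### C.1 Proof of Lemma 4.1

Let $W=\mathsf{Val}(\sigma_s)-s\,\mathsf{Rev}(s)$. For any type $s'$, the optimality of $\sigma_{s'}$ and then of $\sigma_s$ gives
$$\mathsf{Val}(\sigma)-s'\mathsf{Pay}(\sigma)\le\mathsf{Val}(\sigma_{s'})-s'\mathsf{Rev}(s')\le W+(s-s')\mathsf{Rev}(s').$$
The left side equals $W-\mathsf{loss}_s(\sigma)+(s-s')\mathsf{Pay}(\sigma)$. Take $s'=s\pm\delta$. □

### C.2 Proof of Lemma 4.2

Multiply all utilities by $s$. Fix a history $h=b_{(1,t-1)}$, and write $x=x_t(h,\cdot)$. By DIC, truthful current-plus-future utility is convex in the current value $v$, with subgradient $x(v)$. So $x$ is nondecreasing, and this utility equals a constant plus $u_t(v)=\int_0^vx(y)\,dy$.

Reporting $b$ with value $v$ lowers this utility by $u_t(v)-u_t(b)-(v-b)x(b)=D_t(v,b)$. Telescoping over the stages proves (a).

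For (b), let $U_t$ be the expected total truthful utility given that the first $t$ values are $b_{(1,t)}$. By the envelope formula above,
$$U_t-U_{t-1}=u_t(b_t)-\mathbb E\,u_t(\hat v_t)\ge u_t(b_t)-\mu_t .$$
Ex-post IR with $b_k$ replaced by $0$ gives $U_k\ge u_k(b_k)$. Thus $U_T\ge\sum_{t\ge k}u_t(b_t)-M_k$ for every $k$. Since $b_tx_t=P_t(b_t)+u_t(b_t)$ and $u_t(b_t)\le b_t$,
$$s\sum_tp_t=\sum_tb_tx_t-U_T\le\sum_tP_t(b_t)+\sum_{t<k}b_t+M_k .$$
Minimize over $k$. □

### C.3 Proof of Lemma 4.3

Let $q_t=\Pr[\hat v_t\in B_t]$, so that $\sum_tq_t\le1/16$. The plan follows the shading rule with the exception described next. It tracks the likelihood ratio $L$ of its past reports with respect to $\mathbf P$, which starts at $1$.

Suppose no earlier report $b_j$ lies in $B_j$, and $\hat v_t\le m$. Then, with probability
$$\xi_t=\frac{q_t(4-L)}{L\Pr[\hat v_t\le m]},$$
the plan replaces its report by an independent draw from $\hat F_t$ conditioned on $B_t$.

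Until the first report in some $B_t$, the ratio evolves as follows.

- If $b_t\le m$, it falls by $L\xi_t\le8q_t$.
- If $b_t>m$ and $b_t\notin B_t$, it is unchanged.
- If $b_t\in B_t$, it becomes $L(q_t+\xi_t\Pr[\hat v_t\le m])/q_t=4$, and it stays at $4$ afterwards.

By induction, $L\in[1/2,1]$ before the third case occurs. So $\xi_t\le16q_t\le1$, and the plan is well defined. The final ratio is $4$ on $A$ and at most $1$ on $A^c$.

We bound the loss by Lemma 4.2(a). Since $D_t\ge0$, the reports that are not replaced contribute at most $\Lambda$. A replaced report is an overbid that lies in $B_t$. By Lemma A.3, these reports contribute at most
$$\mathbb E_{\mathbf Q}\sum_tP_t(b_t)\mathbf 1\{b_t\in B_t\}=4\,\mathbb E_{\mathbf P}\sum_tP_t(b_t)\mathbf 1\{b_t\in B_t\}\le4\nu .$$
The equality holds because the integrand vanishes outside $A$. The inequality applies Lemma A.3 to $Y=\hat v_t\mathbf 1\{\hat v_t\in B_t\}$ after each history. □

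### C.4 Proof of Lemma 4.4

Let $H=\mathsf{Static}+\mathbb E_{\mathbf P}[S(b)\mathbf 1_{A^c}]$. In the contract of type $s$, let $\sigma$ follow the shading rule, so that $\mathsf{loss}_s(\sigma)\le\Lambda$. Let $\sigma'$ be the plan from Lemma 4.3.

The measure $\mathbf P-\mathbf Q/4$ is nonnegative, is at most $\mathbf P$, and vanishes on $A$. Integrate Lemma 4.2(b) against it. The right side of that bound is nonnegative, and $\mathbb E_{\mathbf P}P_t(b_t)\le r_t$ by Lemma A.3. Since $s\ge1/2$,
$$\mathsf{Pay}(\sigma)\le\tfrac14\mathsf{Pay}(\sigma')+2H.\tag{3}$$
Apply the left inequality of Lemma 4.1 to $\sigma$ and the right one to $\sigma'$:
$$\mathsf{Rev}(s+\delta)\le\tfrac14\mathsf{Rev}(s-\delta)+2H+(2\Lambda+\nu)/\delta .$$

Let $s_j=1-\frac\varepsilon2(1-2^{-j})$. Taking $s=(s_j+s_{j+1})/2$ and $\delta=\varepsilon2^{-j-3}$ gives
$$\mathsf{Rev}(s_j)\le\tfrac14\mathsf{Rev}(s_{j+1})+2H+2^{j+3}(2\Lambda+\nu)/\varepsilon .$$
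Ex-post IR implies $\mathsf{Rev}(s_j)\le2M_0$ for every $j$. Iterating from $s_0=1$ therefore yields $\mathsf{Rev}(1)\le\frac83H+16(2\Lambda+\nu)/\varepsilon$. □

### C.5 Proof of Lemma 4.5

Choose $k$ with $\mathsf{Core}=M_k+\sum_{t<k}\kappa_t$.

*Shading.* By the minimax theorem, there is a random $\psi_t\in C_t\cup\{0\}$, drawn from $w_t$ and satisfying $\psi_t\le w_t$, such that
$$\mathbb E\,\psi_t+\lambda_t/\varepsilon=\kappa_t,\qquad\text{where }\lambda_t=\max_{z\in C_t}\mathbb E\big[w_t\mathbf 1\{\psi_t<z\le w_t\}\big].$$
If $t<k$ and $w_t>0$, report $b_t=\hat v_t\psi_t/w_t\in[\psi_t,2\psi_t]$. Otherwise report $\hat v_t$. Only values below $2R_t\le m$ are shaded.

For $z\in C_t$, let $z^-$ be its predecessor in $C_t\cup\{0\}$. If $\psi_t=w_t$, there is no loss. Otherwise, Lemma A.3 gives
$$D_x(\hat v_t,b_t)\le2w_t\big(x(2w_t)-x(\psi_t)\big)\le2w_t\sum_{z\in C_t}\mathbf 1\{\psi_t<z\le w_t\}\big(x(2z)-x(z^-)\big).$$
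The sums of $x(2z)-x(z)$ and of $x(z)-x(z^-)$ over $C_t$ each telescope to at most $1$. So $\mathbb E\,D_x\le4\lambda_t\le4\varepsilon\kappa_t$ for $t<k$, and $\Lambda\le4\varepsilon\,\mathsf{Core}$.

*The sets $B_t$.* Call a level *omitted* if it lies in $(R_t,M_t]\setminus Z_t$. Let $B_t$ consist of those $v>m$ for which $\lfloor v\rfloor_2$ is omitted. Write $\tau_t=\sum_{z\in Z_t}\rho_t(z)$. Every omitted level has $\rho_t(z)\le\tau_t/K\le\varepsilon\tau_t$.

Given $y>0$, let $z$ be the least omitted level with $z\ge\lfloor y\rfloor_2$. If there is none, then $\Pr[\hat v_t\ge y,\hat v_t\in B_t]=0$. Otherwise $y<2z$, and
$$y\Pr[\hat v_t\ge y,\ \hat v_t\in B_t]\le2\rho_t(z)\le2\varepsilon\tau_t .$$
Thus $\nu\le2\varepsilon\,\mathsf{Tail}$.

*The remaining payments.* By Lemma A.2, $S(b)\le M_k+\sum_{t<k}\min(b_t,M_t)$. On $A^c$, each value falls into at least one of five cases. The table bounds the contribution of each case to $\mathbb E\min(b_t,M_t)$.

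| Case | Bound |
|---|---|
| $\lfloor\hat v_t\rfloor_2<r_t$ | $2r_t$ |
| $\lfloor\hat v_t\rfloor_2\in C_t$ | $2\,\mathbb E\,\psi_t\le2\kappa_t$ |
| $R_t<\hat v_t\le m$ | $r_t(1+\ln(m/R_t))$, by Lemma A.1(iii) |
| $\lfloor\hat v_t\rfloor_2\in Z_t$ | $2\tau_t$ |
| $\hat v_t>M_t$ | $M_t\Pr[\hat v_t>M_t]\le r_t$ |

By Lemma A.1(i), the first, third and fifth rows sum over $t$ to at most $(5+\ln16)\,\mathsf{Static}\le8\,\mathsf{Static}$. The other two rows, together with $M_k$, give at most $2\,\mathsf{Core}+2\,\mathsf{Tail}$. □

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 5.1

By Theorem 4.1, it suffices to study $\Gamma_\varepsilon/\mathsf{Static}$.

*Upper bound.* We have $\mathsf{Tail}\le K\,\mathsf{Static}$ and $\mathsf{Core}\le\sum_t\kappa_t$. Let $j=\lceil\log(2+\varepsilon\log T)\rceil$. In the definition of $\kappa_t$, take $\psi=w/2^j$ if this lies in $C_t$, and $\psi=0$ otherwise.

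For $z\in C_t$, the event $\psi<z\le w$ forces $w\in\{z,2z,\dots,2^{j-1}z\}$. Each level contributes at most $r_t$ to $\mathbb E\,w_t$. Hence $\kappa_t\le r_t(|C_t|2^{-j}+j/\varepsilon)$. Since $|C_t|\le1+\log(R_T/r_t)$, Lemma A.1(ii) gives
$$\sum_t\kappa_t\le\Big(\frac{1+\log T}{2^j}+\frac j\varepsilon\Big)\mathsf{Static}\le\frac{j+1}\varepsilon\,\mathsf{Static}.\tag{4}$$

*Lower bound.* Let $\mathrm{ER}_n$ be the distribution on $\{1,2,4,\dots,2^n\}$ with $\Pr[\hat v\ge2^i]=2^{-i}$. Its monopoly revenue is $1$ and its mean is $1+n/2$.

First take $\hat F_1=\mathrm{ER}_K$ and $\hat F_2=\mathrm{ER}_{2^{K+1}}$, and let any later forecast be the constant $1/T$. Then $\mathsf{Static}\le3$ and $M_1>2^K$, so $\mathsf{Tail}\ge K$. This gives a ratio of $\Omega(1/\varepsilon)$.

Now let $n=\lfloor\log(T/2)\rfloor$. If $\varepsilon n<4$, then $G=O(1/\varepsilon)$ and we are done. Otherwise, let every forecast be $\mathrm{ER}_n$, so that $\mathsf{Static}=T$. Put $j=\lfloor\frac12\log(\varepsilon n)\rfloor$. Then $1\le j\le n/2$ and $j/\varepsilon=\Omega(G)$.

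For $t\ge T/2$, the set $C_t$ contains the whole support. Take $\pi$ uniform on $\{2,4,\dots,2^n\}$. For $w\ge2^j$ in the support, either $\psi\ge w2^{-j}$ or $\pi((\psi,w])\ge j/n$. Since $j2^j\le4^j\le\varepsilon n$, both cases give $g_\pi(w)\ge wj/(\varepsilon n)$.

Also $\mathbb E[w_t\mathbf 1\{w_t\ge2^j\}]\ge(n-j)/2\ge n/4$. So $\mu_t\ge\kappa_t\ge j/(4\varepsilon)$ for $t\ge T/2$, and
$$\mathsf{Core}\ge(T/2-1)\,j/(4\varepsilon)=\Omega(G)\cdot\mathsf{Static}.$$

*Comparison with $\mathsf{OPT}$.* We have $\mathsf{OPT}\ge\mathsf{Rob}_{\varepsilon'}$ for every $\varepsilon'$. The two-stage instance built for $\varepsilon'$ thus has $\mathsf{OPT}=\Omega(1/\varepsilon')$ and $\mathsf{Rob}_\varepsilon=O(1/\varepsilon)$. Let $\varepsilon'\to0$.

On the i.i.d. instance, $\varepsilon'=4/n$ gives $\mathsf{OPT}=\Omega(T\log T)$, which matches the expected welfare up to a constant. This is the example mentioned in Section 1. □

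### D.2 Proof of Theorem 5.2

Let $r_t^*$ be the optimal static revenue at stage $t$, and put $\phi_t=2r_t^*$. For buyer $i$, let $y_{it}=(\hat v_{it}-\phi_t)^+$, and let $r_{it}$ be the monopoly revenue of $y_{it}$.

Posting the price $\phi_t$ shows that $\Pr[\max_iy_{it}>0]\le1/2$. By independence, $\sum_i\Pr[y_{it}>0]\le\ln2$. Next, approach the buyers with $r_{it}>0$ in turn, asking each for $\phi_t$ plus the monopoly price of $y_{it}$. Each is reached with probability at least $1/2$. Consequently,
$$\sum_ir_{it}\le2r_t^*,\qquad\sum_i\phi_t\Pr[y_{it}>0]\le2r_t^*.\tag{5}$$

Define the *net payment* of buyer $i$ as $\mathsf{Net}_i=\mathbb E\sum_t\big(p_{it}-\min(\hat v_{it},\phi_t)x_{it}\big)$. Since $\sum_ix_{it}\le1$, the revenue is at most $2\,\mathsf{Static}+\sum_i\mathsf{Net}_i$.

Fix $i$ and drop it from the notation. We apply Section 4 to the excess values $y_t$, computing $r_t$, $R_t$, $m$ and $\kappa_t$ from them. Stages with $y_t\equiv0$ are reported truthfully and contribute nothing to the bounds below.

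*Types.* Type $s$ has the $\varepsilon$-close values $\min(\hat v_t,\phi_t)+y_t/s$. Let $\mathsf{Val}=\mathbb E\sum_ty_tx_t$, and let $\mathsf{Pay}$ be the net payment. Type $s$ again maximizes $\mathsf{Val}-s\,\mathsf{Pay}$, so Lemma 4.1 holds. Ex-post IR gives $\mathsf{Rev}(s)\le2\sum_t\mathbb E\,y_t$.

*Plans.* A report is a pair $(c_t,b_t)$, standing for the bid $c_t+b_t/s$. The plan $\sigma$ reports $c_t=\min(\hat v_t,\phi_t)$ and obtains $b_t$ from $y_t$ by the shading rule of C.5, now used at every stage. Take $B_t=(m,\infty)$, so that $\nu\le R_T$. Construct $\sigma'$ as in C.3, with $c_t=\phi_t$ in each replaced report. Under $\sigma$, too, $b_t\in B_t$ implies $c_t=\phi_t$, so the likelihood ratios are unchanged.

*Losses.* Let $x(b)$ be the allocation at the bid $\phi_t+b/s$. By the envelope argument of C.2, with utilities multiplied by $s$, shading costs $D_x(y_t,b_t)$. A replaced report costs at most $\phi_t+P_x(b_t)$, where $\phi_t$ bounds the part of the integral below $\phi_t$. Thus $\Lambda\le4\varepsilon\sum_t\kappa_t$, and Lemma 4.3 holds with $\nu$ increased by $\sum_t\phi_t\Pr[y_t>0]$.

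*Payments.* Let $f=\sum_t(p_t-c_tx_t)$, a function of the reports. Ex-post IR gives $f\le2\sum_tb_t$. We have $\mathsf{Pay}(\sigma)=\mathbb E_{\mathbf P}f$. We also have $\mathsf{Pay}(\sigma')\ge\mathbb E_{\mathbf Q}f$, because $c_t\ge\min(\hat v_t,\phi_t)$. So (3) holds with $H=\mathbb E_{\mathbf P}[\mathbf 1_{A^c}\sum_tb_t]$. The first three rows of the table in C.5 give $H=O(R_T+\sum_t\kappa_t)$.

The recursion in C.4 and the bound (4) now yield
$$\mathsf{Net}_i\le O(G)\sum_tr_{it}+O(1/\varepsilon)\sum_t\phi_t\Pr[y_{it}>0].$$
Sum over $i$ and apply (5). □

### D.3 Proof of Proposition 5.1

Lemmas 4.1, 4.2(a) and 4.3 do not use IR. Apply them without shading and with $B_t=(m,\infty)$, so that $\Lambda=0$ and $\nu\le\mathsf{Static}$.

The total payment is at most $2\sum_tb_t$ plus the negative part of the truthful utility at $b$. Since $\mathbf P$ is now the truthful law, (3) holds with
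$$H=\zeta+\sum_t\mathbb E[\hat v_t\mathbf 1\{\hat v_t\le m\}]\le\zeta+\sum_tr_t\big(2+\ln(m/r_t)\big)=\zeta+O(\log T)\,\mathsf{Static},$$
by Lemma A.1(ii) and (iii). Since $\mathsf{Rev}(s)\le2M_0+\zeta$, the recursion in C.4 applies. □

### D.4 Proof of Proposition 5.2

Run the tail account with $Z_t$ equal to the set of positive values of $\lfloor\hat v_t\rfloor_2$. Lemma 3.3 gives $d_t\ge\hat v_t/16$, so by Lemma 3.1 the revenue is at least $\mathbb E\,S(\hat v)/48$.

Lemma 4.2(b) with $s=1$ uses only DIC and ex-post IR. With Lemma A.3, it gives $\mathsf{OPT}\le\mathsf{Static}+\mathbb E\,S(\hat v)$. A fair public lottery between this account and static pricing therefore earns at least $\mathsf{OPT}/96$. □
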